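\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Linf}{L^{\infty,\infty}_{\FF}}
\newcommand{\dd}{{\rm d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{lemmaA}{Lemma A}
\numberwithin{equation}{section}

\title[A short proof of the weak sensitivity formula]{A short proof of the weak sensitivity formula for utility maximization in incomplete Brownian market models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give an elementary proof of the theorem of Backhoff Veraguas and Silva on the differentiability of the optimal expected utility under weak (Girsanov) perturbations of the drift and the volatility. As in their work, the market may be incomplete, its coefficients are bounded, the volatility is uniformly non-degenerate, and the utility function is strictly increasing, strictly concave, null at the origin and dominated by a multiple of $x^{1/p}$ for some $p>1$. A single inequality between functions of two real variables replaces the modular spaces, the superhedging duality, the weak compactness and the Danskin-type theorem of the original argument. The proof gives Fr\'echet instead of Hadamard differentiability, and needs neither smoothness of the utility function nor the Inada conditions.
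\end{abstract}

\maketitle

\section{Introduction}

Existence and duality for the maximization of expected utility from final wealth in incomplete markets are well understood since the works of Karatzas et al.\ \cite{KLSX} and of Kramkov and Schachermayer \cite{KS99,KS03}. The dependence of the problem on the model was studied later. Continuity results are due to Larsen and \v{Z}itkovi\'c \cite{LZ}, who vary the market price of risk, and to Kardaras and \v{Z}itkovi\'c \cite{KZ}, who vary the reference probability measure and the preferences. For \emph{strong} perturbations, which act on the wealth equation, expansions of the value function are obtained in \cite{LMZ,CR} for power utilities, and in \cite{MS} when the relative risk aversion is bounded away from zero and infinity.

This article concerns \emph{weak} perturbations, for which the wealth equation is frozen and the parameters enter through a Girsanov density. Backhoff Veraguas and Silva \cite[Theorem 2.1]{BS} proved that the corresponding value function is Hadamard differentiable and computed its derivative. They work in a Samuelson model with bounded coefficients and non-degenerate volatility, and with non-negative utilities dominated by a power of exponent less than one. We know of no other proof of their theorem. A first-order expansion with respect to the probability measure also appears in \cite[Section 3.3]{MZ}, a work devoted to stochastically dominant markets and utilities with completely monotonic inverse marginal.

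The proof in \cite{BS} uses the superhedging duality to write the value as a support function. The underlying set is weak* compact in a modular space, by the duality theory for such spaces developed in \cite{BF}. One then differentiates the Girsanov density in the norm of the predual and applies a version of Danskin's theorem. This is done for power utilities first, and the general case follows by an embedding.

Our proof rests on one estimate. For a suitable $r>1$ and each $\epsilon>0$ there is a constant $K$ such that every admissible wealth $X$ and the optimal wealth $\bar X$ satisfy
$$\|U(X_T)-U(\bar X_T)\|_{L^r}\le \epsilon+K\,\EE\bigl[U(\bar X_T)-U(X_T)\bigr].$$
It is obtained by integrating a pointwise inequality. By H\"older's inequality, it implies that an agent who keeps the wealth $\bar X$ after the perturbation loses nothing to first order, and so only the density has to be differentiated. The same estimate leads to the existence and uniqueness of $\bar X_T$. No result from mathematical finance is therefore assumed, and textbook It\^o calculus suffices.

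Several ideas behind this argument are classical. The link between Fr\'echet differentiability of a supremum and norm convergence of maximizing sequences goes back to \v{S}mulian \cite{Smu}; see also \cite{AR}. The use of strict convexity to force convergence is familiar from Visintin \cite{Vis} (see also \cite{BY}) and, in the midpoint form used here, from \cite[Lemma A1.1]{DS} and \cite[Section 3]{KS99}. Power growth and H\"older's inequality are combined to get integrability under changes of measure in \cite[Section 1.2.3]{KZ}. The switching of portfolios in our existence proof is taken from Delbaen and Schachermayer \cite[Lemma 4.5]{DS}. The sensitivity formulas are those of \cite{BS}. Our contribution is to reduce them to the estimate above.

In Section \ref{sec2} we describe the model and state the theorem. The main estimate is proved in Section \ref{sec3} and the theorem is deduced in Section \ref{sec4}. Section \ref{sec5} treats parameters other than the nominal ones. The appendix contains a direct proof of the classical fact that an optimal portfolio exists.

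\section{Problem statement}\label{sec2}

Let $T>0$, let $(\Omega,\mathcal F_T,\FF,\PP)$ be a filtered probability space satisfying the usual conditions, and let $W$ be an $n$-dimensional $\FF$-Brownian motion. In \cite{BS} the filtration is generated by $W$, but we shall not need this. We write $\|\cdot\|_s$ for the norm of $L^s(\PP)$ and $\Linf$ for the space of $\dd t\otimes\dd\PP$-essentially bounded progressively measurable processes. For a vector or matrix $h$ of such processes, $\|h\|$ is the essential supremum of $|h|$.

There are $d\le n$ risky assets. The set of parameters is
$$\Par:=\bigl\{(\mu,\sigma)\in(\Linf)^d\times(\Linf)^{d\times n}\;;\;\sigma\sigma^\top\mbox{ has an essentially bounded inverse}\bigr\}.$$
It is open, since the invertible elements of the Banach algebra $(\Linf)^{d\times d}$ form an open set. The market price of risk associated to $(\mu,\sigma)\in\Par$ is
$$\lambda(\mu,\sigma):=\sigma^\top(\sigma\sigma^\top)^{-1}\mu\in(\Linf)^n.$$
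Throughout, we fix an initial wealth $x>0$ and nominal parameters $(\bar\mu,\bar\sigma)\in\Par$, and we set $\bar\lambda:=\lambda(\bar\mu,\bar\sigma)$ and $\Sigma:=\bar\sigma\bar\sigma^\top$.

Let $\Pi$ be the set of progressively measurable $\RR^d$-valued processes $\pi$ with $\int_0^T|\pi_t|^2\dd t<\infty$ a.s. As $\bar\mu=\bar\sigma\bar\lambda$, the wealth generated by $\pi\in\Pi$ is
\begin{equation}\label{wealth}
X^\pi_t=x+\int_0^t\pi_s^\top\bar\sigma_s\,[\bar\lambda_s\dd s+\dd W_s].
\end{equation}
Following \cite[(2.3)]{BS}, wealth must stay non-negative. The admissible wealths thus form the convex set
$$\X:=\{X^\pi\;;\;\pi\in\Pi\mbox{ and, a.s., }X^\pi_t\ge0\mbox{ for all }t\in[0,T]\},$$
and the nominal problem is
\begin{equation}\label{nominal}
u:=u(\bar\mu,\bar\sigma):=\sup_{X\in\X}\EE[U(X_T)].
\end{equation}
On the utility function we assume the following.

\medskip
\noindent{\bf(H)} The function $U:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and strictly concave, and there are $C>0$ and $p\in(1,\infty)$ such that $U(a)\le Ca^{1/p}$ for all $a\ge0$.
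\medskip

For $h\in(\Linf)^n$ we put
$$G^h_t:=\exp\Bigl\{\int_0^th_s^\top\dd W_s-\frac12\int_0^t|h_s|^2\dd s\Bigr\},\qquad v(h):=\sup_{X\in\X}\EE\bigl[G^h_T\,U(X_T)\bigr].$$
By Novikov's criterion $G^h$ is a martingale with mean one. The \emph{weakly perturbed value function} of \cite{BS} is
$$u^w(\mu,\sigma):=v\bigl(\lambda(\mu,\sigma)-\bar\lambda\bigr),\qquad(\mu,\sigma)\in\Par.$$

\begin{theorem}\label{main}
Assume {\bf(H)} and $(\bar\mu,\bar\sigma)\in\Par$. Then the supremum in \eqref{nominal} is attained at some $\bar X\in\X$, and $\bar X_T$ is a.s.\ unique. The function $u^w$ is finite on $\Par$ and Fr\'echet differentiable at $(\bar\mu,\bar\sigma)$. Its derivative in the direction $(\Delta\mu,\Delta\sigma)\in(\Linf)^d\times(\Linf)^{d\times n}$ is the sum of
\begin{align*}
D_\mu u^w(\bar\mu,\bar\sigma)\Delta\mu&=\EE\Bigl[U(\bar X_T)\int_0^T[\bar\sigma^\top\Sigma^{-1}\Delta\mu]^\top\dd W\Bigr],\\
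D_\sigma u^w(\bar\mu,\bar\sigma)\Delta\sigma&=\EE\Bigl[U(\bar X_T)\int_0^T\bigl\{\Delta\sigma^\top\Sigma^{-1}\bar\mu\\
&\hspace{2.6cm}-\bar\sigma^\top\Sigma^{-1}[\bar\sigma\Delta\sigma^\top+\Delta\sigma\bar\sigma^\top]\Sigma^{-1}\bar\mu\bigr\}^\top\dd W\Bigr].
\end{align*}
Furthermore, the map $(\mu,A)\mapsto u^w(\mu,A\Sigma^{-1}\bar\sigma)$, defined near $(\bar\mu,\Sigma)$ in $(\Linf)^d\times(\Linf)^{d\times d}$, is Fr\'echet, and hence Hadamard, differentiable at $(\bar\mu,\Sigma)$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.1]{BS}, which assumes in addition that $U$ is continuously differentiable with $U'(0+)=\infty$ and $U'(\infty)=0$, and that the perturbations preserve the kernel of $\bar\sigma$. As explained in \cite{BS}, the kernel condition is what gives $u^w$ its financial meaning, but it plays no role in the differentiation.
\end{remark}

\section{The utility maximization problem as a well-posed problem in $L^r$}\label{sec3}

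From now on {\bf(H)} is in force, and we fix exponents $r$, $\theta$ and $q$ with
$$1<r\le2,\qquad r/p<\theta<1,\qquad q:=r/(r-1)\ge2.$$
For $\alpha\in\RR$ and $h\in(\Linf)^n$ we have $(G^h_t)^\alpha=G^{\alpha h}_t\exp\{\frac{\alpha^2-\alpha}{2}\int_0^t|h_s|^2\dd s\}$, and so
\begin{equation}\label{moments}
\sup_{t\le T}\EE\bigl[(G^h_t)^\alpha\bigr]\le\exp\bigl\{\tfrac12|\alpha^2-\alpha|\,T\|h\|^2\bigr\}.
\end{equation}

\begin{lemma}\label{bound}
We have $M:=\sup_{X\in\X}\EE[X_T^\theta]<\infty$.
\end{lemma}

\begin{proof}
Let $H:=G^{-\bar\lambda}_T$ and $\dd\QQ:=H\dd\PP$. By Girsanov's theorem and \eqref{wealth}, each $X\in\X$ is a non-negative $\QQ$-local martingale, whence $\EE[HX_T]\le x$. H\"older's inequality gives
$$\EE[X_T^\theta]=\EE\bigl[(HX_T)^\theta H^{-\theta}\bigr]\le x^\theta\,\EE\bigl[H^{-\theta/(1-\theta)}\bigr]^{1-\theta},$$
which is finite by \eqref{moments}.
\end{proof}

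Since $U(a)^r\le C^r(1+a^\theta)$, the family $\{U(X_T)\;;\;X\in\X\}$ is bounded in $L^r$. As $G^h_T\in L^q$, the function $v$ is finite, and so are $u=v(0)$ and $u^w$. We define the \emph{loss} of $X\in\X$ by
$$\ell(X):=u-\EE[U(X_T)]\ge0.$$
The next result is the main estimate of the article.

\begin{proposition}\label{key}
For every $\epsilon>0$ there exists $K>0$ such that
\begin{equation}\label{keyineq}
\|U(X_T)-U(Y_T)\|_r\le\epsilon+K\,[\ell(X)+\ell(Y)]\qquad\mbox{for all }X,Y\in\X.
\end{equation}
\end{proposition}

\begin{proof}
Consider the continuous functions on $[0,\infty)^2$ given by
\begin{align*}
\phi(a,b)&:=|U(a)-U(b)|^r-\epsilon^r\,\frac{1+a^\theta+b^\theta}{1+2M},\\
\psi(a,b)&:=2U\bigl(\tfrac{a+b}{2}\bigr)-U(a)-U(b).
\end{align*}
The set $\{\phi\ge0\}$ is compact, because $|U(a)-U(b)|^r\le C^r\max(a,b)^{r/p}$ and $r/p<\theta$. It does not meet the diagonal, so $\psi>0$ on it by strict concavity. Hence $\phi\le K_0\psi$ on this set for some $K_0>0$. Outside of it $\phi<0\le\psi$, and therefore
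$$\phi\le K_0\,\psi\qquad\mbox{on }[0,\infty)^2.$$
We evaluate this at $(X_T,Y_T)$ and take expectations. Since $\frac12(X+Y)\in\X$, we have $\EE[\psi(X_T,Y_T)]\le\ell(X)+\ell(Y)$. By the definition of $M$ we obtain
$$\|U(X_T)-U(Y_T)\|_r^r\le\epsilon^r+K_0\,[\ell(X)+\ell(Y)].$$
If the norm on the left is at most $\epsilon$, there is nothing to prove. Otherwise, dividing by its $(r-1)$-th power gives \eqref{keyineq} with $K=K_0\epsilon^{1-r}$.
\end{proof}

If $X$ and $Y$ are both optimal, letting $\epsilon\downarrow0$ in \eqref{keyineq} gives $U(X_T)=U(Y_T)$, and so $X_T=Y_T$ a.s. The existence of an optimal $\bar X\in\X$ is classical for Inada utilities (see \cite{KS03}). To keep the article self-contained, we deduce it from \eqref{keyineq} in Lemma A of the appendix.

\section{Sensitivity}\label{sec4}

We begin by expanding the density.

\begin{lemma}\label{density}
There exists $c>0$ such that, for all $h\in(\Linf)^n$ with $\|h\|\le1$,
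$$\|G^h_T-1\|_q\le c\|h\|\qquad\mbox{and}\qquad\Bigl\|G^h_T-1-\int_0^Th^\top\dd W\Bigr\|_q\le c\|h\|^2.$$
\end{lemma}

\begin{proof}
Since $q\ge2$, the inequalities of Burkholder--Davis--Gundy and Minkowski show that every real continuous adapted process $Z$ satisfies
\begin{equation}\label{bdg}
\sup_{t\le T}\Bigl\|\int_0^tZh^\top\dd W\Bigr\|_q\le c_q\|h\|\,\Bigl\|\int_0^TZ_t^2\dd t\Bigr\|_{q/2}^{1/2}\le c_q\sqrt T\,\|h\|\sup_{t\le T}\|Z_t\|_q.
\end{equation}
We have $G^h_t-1=\int_0^tG^hh^\top\dd W$. Thus \eqref{bdg} and \eqref{moments} bound $\sup_{t\le T}\|G^h_t-1\|_q$ by a constant times $\|h\|$. Applying \eqref{bdg} once more, now with $Z=G^h-1$, gives the second estimate.
\end{proof}

\begin{proposition}\label{frechet}
The function $v:(\Linf)^n\to\RR$ is Fr\'echet differentiable at $0$, with
$$Dv(0)h=\EE\Bigl[U(\bar X_T)\int_0^Th^\top\dd W\Bigr].$$
\end{proposition}

\begin{proof}
Call $L(h)$ the right-hand side. The linear form $L$ is bounded, by H\"older's inequality and \eqref{bdg} with $Z\equiv1$. Given $\epsilon>0$, take $K$ from Proposition \ref{key} and let $\|h\|\le\min\{1,1/(cK)\}$. Recall that $\ell(\bar X)=0$. For every $X\in\X$, H\"older's inequality, Lemma \ref{density} and \eqref{keyineq} yield
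\begin{align*}
\EE\bigl[G^h_T\{U(X_T)-U(\bar X_T)\}\bigr]&=\EE\bigl[(G^h_T-1)\{U(X_T)-U(\bar X_T)\}\bigr]-\ell(X)\\
&\le c\|h\|\,[\epsilon+K\ell(X)]-\ell(X)\\
&\le c\,\epsilon\|h\|.
\end{align*}
The left-hand side vanishes for $X=\bar X$, so taking the supremum over $\X$ we get
$$0\le v(h)-\EE\bigl[G^h_TU(\bar X_T)\bigr]\le c\,\epsilon\|h\|.$$
On the other hand, the second estimate of Lemma \ref{density} gives
$$\bigl|\EE\bigl[G^h_TU(\bar X_T)\bigr]-v(0)-L(h)\bigr|\le c\,\|U(\bar X_T)\|_r\,\|h\|^2.$$
As $\epsilon$ was arbitrary, $v(h)-v(0)-L(h)=o(\|h\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Finiteness and uniqueness were shown in Section \ref{sec3}, and existence is Lemma A. Transposition and multiplication of bounded matrix processes are bounded linear and bilinear maps, respectively. Inversion in the Banach algebra $(\Linf)^{d\times d}$ is Fr\'echet differentiable at $\Sigma$, with derivative $B\mapsto-\Sigma^{-1}B\Sigma^{-1}$. Hence $\lambda(\cdot,\cdot)$ is Fr\'echet differentiable at $(\bar\mu,\bar\sigma)$, and its derivative in the direction $(\Delta\mu,\Delta\sigma)$ is
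$$\bar\sigma^\top\Sigma^{-1}\Delta\mu+\Delta\sigma^\top\Sigma^{-1}\bar\mu-\bar\sigma^\top\Sigma^{-1}[\bar\sigma\Delta\sigma^\top+\Delta\sigma\bar\sigma^\top]\Sigma^{-1}\bar\mu.$$
Proposition \ref{frechet} and the chain rule now give the differentiability of $u^w$ and the two formulas. For the last assertion, compose $u^w$ with the bounded linear map $(\mu,A)\mapsto(\mu,A\Sigma^{-1}\bar\sigma)$, which sends $(\bar\mu,\Sigma)$ to $(\bar\mu,\bar\sigma)$. Finally, if a map $f$ is Fr\'echet differentiable at $z$, then $[f(z+\tau e')-f(z)]/\tau\to Df(z)e$ as $\tau\downarrow0$ and $e'\to e$. This is Hadamard differentiability.
\end{proof}

\section{A final remark}\label{sec5}

In \cite[Proposition 4.1]{BS} the value function is also differentiated at market prices of risk other than $\bar\lambda$. Since we never assumed that $W$ generates the filtration, this follows from what we have proved. Fix $g\in(\Linf)^n$, and let $\dd\PP^g:=G^g_T\dd\PP$ and $W^g:=W-\int_0^\cdot g_t\dd t$. Then $W^g$ is an $\FF$-Brownian motion under $\PP^g$. By \eqref{wealth}, $\X$ is also the set of admissible wealths of the market driven by $W^g$ with parameters $(\bar\mu+\bar\sigma g,\bar\sigma)\in\Par$. Moreover,
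$$G^{g+h}_T=G^g_T\exp\Bigl\{\int_0^Th^\top\dd W^g-\frac12\int_0^T|h|^2\dd t\Bigr\},$$
so $h\mapsto v(g+h)$ is the function $v$ of that market. By Proposition \ref{frechet}, $v$ is Fr\'echet differentiable at $g$ and
$$Dv(g)h=\EE\Bigl[G^g_T\,U(X[g]_T)\Bigl\{\int_0^Th^\top\dd W-\int_0^Tg^\top h\,\dd t\Bigr\}\Bigr],$$
where $X[g]\in\X$ attains $v(g)$. For $g=\lambda-\bar\lambda$ this is the formula of \cite[Proposition 4.1]{BS}.

\section*{Appendix}

We prove that an optimal portfolio exists, using the switching argument of \cite[Lemma 4.5]{DS}. We need the following basic property of continuous local martingales $N^k$ starting at zero (see \cite[Proposition 17.6]{Kal}):
\begin{equation}\tag{$*$}\label{ucp}
\sup_{t\le T}|N^k_t|\to0\mbox{ in probability}\iff\langle N^k\rangle_T\to0\mbox{ in probability}.
\end{equation}
We apply it under the measure $\QQ$ from the proof of Lemma \ref{bound}, for which every $X^\pi$ is a continuous local martingale. As $\QQ\sim\PP$, both measures define the same convergence in probability.

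\begin{lemmaA}
Under the assumptions of Theorem \ref{main}, there exists $\bar X\in\X$ with $\ell(\bar X)=0$.
\end{lemmaA}

\begin{proof}
Take $X^k=X^{\pi^k}\in\X$ with $\ell(X^k)\to0$. By Proposition \ref{key}, the sequence $U(X^k_T)$ is Cauchy in $L^r$, and hence in $L^1$. Fix $\delta>0$ and indices $j,k$, and set
$$m:=\min(X^j_T,X^k_T),\qquad\rho:=\inf\{t\in[0,T]\;;\;X^j_t-X^k_t\ge\delta\},$$
with $\inf\emptyset=\infty$. Consider the portfolio that follows $\pi^j$ up to time $\rho$ and $\pi^k$ afterwards. By continuity of the paths, its wealth is $X^j_t$ for $t\le\rho$ and $X^k_t+\delta$ for $t\ge\rho$. This wealth belongs to $\X$, and its final value is at least $m+\delta{\bf1}_{\{\rho\le T\}}$. Therefore
\begin{align*}
\EE\bigl[{\bf1}_{\{\rho\le T\}}\{U(m+\delta)-U(m)\}\bigr]&\le u-\EE[U(m)]\\
&\le\ell(X^j)+\|U(X^j_T)-U(X^k_T)\|_1=:e_{jk}.
\end{align*}
Let $R>0$. On $\{m\le R\}$ we have $U(m+\delta)-U(m)\ge U(R+\delta)-U(R)>0$ by concavity and strict monotonicity, while $\PP(m>R)\le MR^{-\theta}$ by Lemma \ref{bound}. Thus
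$$\PP\Bigl(\sup_{t\le T}(X^j_t-X^k_t)\ge\delta\Bigr)=\PP(\rho\le T)\le\frac{M}{R^\theta}+\frac{e_{jk}}{U(R+\delta)-U(R)}.$$
Letting $j,k\to\infty$ and then $R\to\infty$, and exchanging the roles of $j$ and $k$, we find that $\sup_{t\le T}|X^j_t-X^k_t|\to0$ in probability.

By \eqref{ucp}, $\int_0^T|\bar\sigma^\top(\pi^j-\pi^k)|^2\dd t\to0$ in probability. Since $\Sigma^{-1}$ is bounded, the same holds for $\int_0^T|\pi^j-\pi^k|^2\dd t$. Passing to a subsequence, we may assume that $\sum_k\|\pi^{k+1}-\pi^k\|_{L^2(0,T)}<\infty$ a.s. Let $\bar\pi$ be the pointwise limit of $\pi^k$ where it exists, and zero elsewhere. Then $\bar\pi\in\Pi$ and $\|\pi^k-\bar\pi\|_{L^2(0,T)}\to0$ a.s. By \eqref{ucp} again, $X^k\to\bar X:=X^{\bar\pi}$ uniformly on $[0,T]$ in probability, so $\bar X\in\X$. The sequence $U(X^k_T)$ is Cauchy in $L^1$ and tends to $U(\bar X_T)$ in probability. It therefore converges to $U(\bar X_T)$ in $L^1$, and $\ell(\bar X)=\lim_k\ell(X^k)=0$.
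\end{proof}

\end{document}
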